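# Colliders without explaining away: extremal mechanisms in Bayesian hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observing a common effect usually makes its independent causes dependent. Bayesian hypergraphs have been proposed as a model of *partial colliders*, at which this dependence stays inside the tail of each hyperedge. We ask how many hyperedges can meet in this way at a child with $m$ states, and which mechanisms reach the limit. For disjoint tails, a known rank inequality gives the limit $m-1$. We classify the equality case of that inequality for conditional probability tables, with no genericity or smoothness assumption. Every such mechanism is a probability tree built from two kinds of gate: a bilinear gate shared by at most two tails, and an interlacing gate shared by any number. Both kinds are needed, and the conclusion can fail when the rank exceeds the bound by one. As a consequence, we determine all parametrizations of a categorical distribution whose likelihood factorizes. For overlapping tails and positive mechanisms, we find the least number of states exactly when the co-tail graph is a forest, and we bound the number of causes sharply in two further settings.

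## 1 Introduction

Much of causal discovery rests on *explaining away*: independent causes become dependent once their common effect is observed (Pearl, 1988). A Bayesian network allows this for every pair of parents. Bayesian hypergraphs (Javidian et al., 2020) describe a mechanism more finely, by grouping the parents into the tails of hyperedges.

Chiang et al. (2025) use this grouping to give a causal reading of synergy. Their identification of co-tails relies on the *partial collider*, a child whose observation couples causes within a tail and leaves different tails independent. Their example is the four-state child $(X_1\vee X_2,\;X_3\vee X_4)$, in which each hyperedge writes to its own coordinate. Repeating that construction for $k$ hyperedges takes $2^k$ states. Can the child be smaller? Must it consist of separately generated parts?

The first question has a short answer: $k+1$ states are necessary and sufficient. The second leads to our main result. There are mechanisms in which every nontrivial event concerning the child depends on every tail, and yet no tail explains any other away. They arise from interlacing real numbers, and we prove that trees of them account for all partial colliders with $k+1$ states.

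Our contributions are: (i) We classify all partial colliders with disjoint tails whose table has the least possible rank. (ii) We deduce the mechanisms with the most hyperedges, and all factorizations of the categorical likelihood. (iii) We show that the classification is sharp. (iv) We quantify how much a child gains when tails overlap.

## 2 Preliminaries

### 2.1 Partial colliders

Let $Y$ be a child with $m\ge2$ states. Suppose that the hyperedges with head $\{Y\}$ have tails $T_1,\dots,T_k$, which cover its causes $X$. A Bayesian hypergraph prescribes

$$P(y\mid x)=\frac1{Z(x)}\prod_{i=1}^k\psi_i(x_{T_i},y),\qquad \psi_i\ge0. \tag{1}$$

We call $P$ the *mechanism*, and we discard states that never occur. A cause or a tail is *relevant* if $P$ depends on it.

**Definition 1 (Partial collider).** The mechanism is a partial collider if the potentials in (1) can be chosen with $Z\equiv1$.

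Suppose the causes are finite, independent and fully supported. By Bayes' rule, Definition 1 says exactly that every posterior $P(x\mid y)$ factorizes over the tails. For disjoint tails, this means that they remain mutually independent given $Y$. Equivalently, $I(X;Y)=\sum_iI(X_{T_i};Y)$.

*Remark:* The form (1) alone does not give this independence, because $Z$ can couple the tails. See Appendix A.1.

### 2.2 Gates and cascades

Here and in Section 3.1 the tails are disjoint. We treat each tail as one supervariable $x_i$, with an arbitrary set of values. A *gate* is a family of distributions on $c\ge2$ outputs, indexed by parameters that we call *dials*.

**Definition 2 (Interlacing gate).** Fix real numbers $e_1<\dots<e_c$. The gate has $c-1$ dials $\lambda_j\in[e_j,e_{j+1}]$, and

$$g(a\mid\lambda)=\frac{\prod_{j=1}^{c-1}(e_a-\lambda_j)}{\prod_{b\ne a}(e_a-e_b)}. \tag{2}$$

Interlacing makes these numbers non-negative. By Lagrange interpolation, their sum is the leading coefficient of $\prod_j(z-\lambda_j)$, which is $1$. For $c=2$ the gate is a coin with adjustable bias. Appendix A.2 gives an example with $c=3$.

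**Definition 3 (Bilinear gate).** Fix a strictly positive distribution $\pi$ on the outputs, and an orthogonal decomposition $U\oplus W$ of the mean-zero functions in $L^2(\pi)$. The gate has two dials $u\in U$ and $w\in W$, with $u,w\ge-1$, and

$$g(a\mid u,w)=\pi(a)\,(1+u(a))\,(1+w(a)). \tag{3}$$

**Definition 4 (Cascade).** A cascade is a rooted tree with one leaf for each state of $Y$. Each internal node carries a gate whose outputs are the branches leaving that node. Every dial is a function, possibly constant, of a single tail. The value of $Y$ is the leaf reached by sampling the gates from the root downwards.

## 3 The Structure of Partial Colliders

We first treat disjoint tails, allowing zeros in the mechanism, and then turn to overlapping tails. All proofs are in Appendix B.

### 3.1 Disjoint tails

#### 3.1.1 The number of hyperedges

Let $\operatorname{rk}P$ be the dimension of the span of the vectors $P(\cdot\mid x)$. Define

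$$r_i=\dim\operatorname{span}\{\psi_i(x_i,\cdot)\}_{x_i}-1 .$$

With $Z\equiv1$, each potential is determined up to a positive function of $y$, so $r_i$ depends only on the mechanism. It counts the directions in which tail $i$ can move the child. It is positive exactly when that tail is relevant.

**Theorem 1 (Rank bound).** Every partial collider with disjoint tails satisfies

$$1+\sum_i r_i\;\le\;\operatorname{rk}P\;\le\;m .$$

In particular, at most $m-1$ tails are relevant.

*Proof.* See Appendix B.1.

Thus a binary child cannot be a partial collider with two disjoint relevant tails. The inequality also follows from known results on product tensors (Section 4). We give a direct proof because it exposes the orthogonality on which the classification depends.

#### 3.1.2 Mechanisms at the limit

Call a partial collider *tight* if $\operatorname{rk}P=1+\sum_ir_i$. Our main result is the following.

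**Theorem 2 (Classification).** Every cascade is a partial collider. Every tight partial collider is a cascade.

*Proof.* See Appendix B.2.

Two tails can share a gate through any orthogonal decomposition. In a tight mechanism, three or more can share a gate only by interlacing. Tightness is automatic in two cases of interest.

**Theorem 3 (Most hyperedges and full control).** Consider a partial collider with disjoint tails.

(i) It has $m-1$ relevant tails if and only if it is a cascade of interlacing gates whose $m-1$ dials are non-constant functions of distinct tails.

(ii) If the set of distributions $P(\cdot\mid x)$ has non-empty interior in the probability simplex, then it is a cascade.

*Proof.* See Appendix B.3.

*Remark:* In (ii), read the $x_i$ as blocks of parameters. Independent priors on the blocks stay independent after sampling when the likelihood factorizes. This is the property behind local parameter learning in Bayesian networks (Spiegelhalter and Lauritzen, 1990). Part (ii) describes every parametrization of the categorical family with a factorizing likelihood, without assuming continuity.

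The proof also recovers the cascade in (i).

**Procedure 1 (Recovering an extremal mechanism).** Suppose the $m-1$ relevant tails are finite, independent and fully supported.

1. **Likelihood ratios.** For each tail, choose a value $x_i$ for which $w_i(y)=P(y\mid x_i)/P(y)-1$ is not identically zero.
2. **Tree.** Order the supports of the $w_i$ and the singletons by inclusion.
3. **Gates.** At an internal node with branches $C_1,\dots,C_c$, choose any $w_i$ whose support is that node. It is constant on each branch, and we set $e_a=1/w_i(C_a)$. Whenever the node can be reached, its dials are the roots of $\sum_aP(Y\in C_a\mid x)\prod_{b\neq a}(z-e_b)$.

The next result shows that neither the hypothesis of Theorem 2 nor either kind of gate can be removed.

**Theorem 4 (Sharpness).**

(i) Every partial collider with disjoint tails and $m\le4$ is a cascade. There is one with $m=5$ and $\operatorname{rk}P=2+\sum_ir_i$ that is not.

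(ii) Suppose the dials of one interlacing gate are non-constant functions of distinct tails. Then the probability of every non-empty proper set of outputs depends on each of those tails. For $c\ge4$, this mechanism is not a cascade of bilinear gates.

(iii) There is a tight partial collider with $m=5$ that is not a cascade of interlacing gates.

*Proof.* See Appendix B.4.

### 3.2 Overlapping tails

We now assume that the causes are finite and that $P(y\mid x)>0$ throughout. The *co-tail graph* $G$ joins two causes when some tail contains both. Overlap helps because one cause can switch the influence of another on or off.

Let $m(G)$ be the least number of states of a positive partial collider with co-tail graph $G$ in which every cause is relevant. The ranges of the causes may be chosen freely, and individual potentials may be constant. Let $\rho(G)$ be the largest number of vertices at pairwise distance at least three. Let $\gamma(G)$ be the least size of a dominating set.

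**Theorem 5 (States required by a graph).** We have

$$\rho(G)+1\le m(G)\le\gamma(G)+1 .$$

If $G$ is a forest, then $m(G)=\gamma(G)+1$.

*Proof.* See Appendix B.5.

**Theorem 6 (Number of causes).** Consider a positive partial collider with $m$ states and $n$ causes, all relevant.

(i) If every cause has at most $\Delta\ge2$ co-tails, then $n\le(m-1)(\Delta^2+1)$. For every $m$ and $\Delta$, there is an example with binary causes and $n\ge(m-1)\Delta^2/8$.

(ii) If the causes are binary and $G$ is triangle-free, then $n\le4(m-1)$. Equality is attained for every $m$.

*Proof.* See Appendix B.6.

## 4 Related Works

The obstruction for a binary child and two causes is classical (Yule, 1903). Theorem 1 follows from the splitting theorem of Lovitz and Petrov (2023), which is closely related to the Kneser theorem for products of codes of Mirandola and Zémor (2015). Li and Liu (2026) give corresponding bounds for partially symmetric tensors. We claim no novelty for the inequality.

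The closest result on equality that we know is also due to Mirandola and Zémor. For two codes satisfying an optimal minimum-distance condition, they obtain Reed–Solomon codes or direct sums of dual pairs. Our two gates are probabilistic counterparts of these cases. Theorem 2 treats any number of factors and has no distance condition, so arbitrary trees mixing both cases appear. It uses the non-negativity of probabilities and makes no claim over other fields.

Formula (2) is classical. Its square roots are Neumann's elliptic coordinates on the sphere. Trees of such coordinates make up the classification of separable coordinate systems by Kalnins and Miller (1986); see also Schöbel and Veselov (2015). That theory starts from a differential equation in smooth scalar coordinates. Theorem 3(i) shows that a finite table, in which each cause may take only two values, already forces the same list. Tables of product form with two inputs also occur in secure computation (Kilian, 2000; Data and Prabhakaran, 2018).

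Section 3.2 combines orthogonal representations of graphs (Lovász, 1979) with the averaging argument of Nisan and Szegedy (1994) and a theorem of Rosenfeld (1991). Its examples use the sink function (Chattopadhyay et al., 2020) and the CHSH expression (Clauser et al., 1969).

## 5 Discussion

The independence pattern of a partial collider constrains both the hypergraph and the mechanism. A proposed structure with more than $m-1$ disjoint relevant tails at an $m$-state child cannot have that pattern. When the pattern does hold, it need not indicate that the child has separately generated components, as Theorem 4(ii) shows.

Our results concern exact independence and hyperedges with a single head. We have not classified mechanisms that are not tight, and Theorem 4(i) shows that this would require further gates. The constant in Theorem 6(i) and the value of $m(G)$ for general graphs also remain open.

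## Appendix A. Additional Information

### A.1 The normalizing factor

Take $x_1,x_2,y\in\{0,1\}$ and $\psi_i=2^{x_iy}$ in (1). Then

$$P(0\mid x_1,x_2)=\begin{pmatrix}1/2&1/3\\1/3&1/5\end{pmatrix}.$$

This matrix has rank two. Observing $Y=0$ therefore couples the two causes, although they lie in different tails.

### A.2 Two hyperedges at a three-state child

In (2), take $e=(-3,0,3)$ and $\lambda=(-s,t)$ with $s,t\in\{1,2\}$.

| $(s,t)$ | $18P(1\mid s,t)$ | $18P(2\mid s,t)$ | $18P(3\mid s,t)$ |
|---|---|---|---|
| $(1,1)$ | 8 | 2 | 8 |
| $(1,2)$ | 10 | 4 | 4 |
| $(2,1)$ | 4 | 4 | 10 |
| $(2,2)$ | 5 | 8 | 5 |

Each column, read as a $2\times2$ matrix, has rank one. Setting $s=1+(X_1\vee X_2)$ and $t=1+(X_3\vee X_4)$ gives a partial collider on the hypergraph of Chiang et al. with the least possible number of states.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Choose finitely supported distributions $\nu_i$ on the values of the tails such that the average $p(y)$ of $P(y\mid x)$ under $\prod_i\nu_i$ is positive for all $y$. This is possible because every state occurs. Write $\mathbb E$ for expectation over $y\sim p$, and put $\langle u,v\rangle=\mathbb E[uv]$.

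Let $\bar\psi_i(y)$ be the $\nu_i$-average of $\psi_i(\cdot,y)$, so that $p=\prod_i\bar\psi_i$. Put $v_i^{x_i}=\psi_i(x_i,\cdot)/\bar\psi_i-1$. Then

$$P(\cdot\mid x)=p\prod_i(1+v_i^{x_i}),\qquad v_i^{x_i}\ge-1, \tag{4}$$

and the $\nu_i$-average of $v_i^{x_i}$ is zero. Let $V_i$ be the span of the functions $v_i^{x_i}$.

Fix a set $J$ of tails. Averaging (4) over the other tails and summing over $y$ gives $\mathbb E\prod_{i\in J}(1+v_i^{x_i})=1$. By inclusion–exclusion and multilinearity,

$$\mathbb E\prod_{i\in J}v_i=0\qquad\text{for }J\ne\emptyset,\ v_i\in V_i. \tag{5}$$

Hence $\mathbb R1,V_1,\dots,V_k$ are mutually orthogonal. The functions $1+v_i^{x_i}$ average to $1$, so they span $\mathbb R1\oplus V_i$. Thus $\dim V_i=r_i$.

Let $R$ be the span of the functions $P(\cdot\mid x)/p$. The same averaging shows that $R$ contains $1$ and every product in (5). Therefore $1+\sum_ir_i\le\dim R=\operatorname{rk}P\le m$. ∎

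### B.2 Proof of Theorem 2

**Direction 1: cascades are partial colliders.** The probability of a leaf is the product of the gate probabilities on its path. By (2) and (3), this is a constant times one factor for each dial on the path. Take absolute values and collect the factors belonging to each tail.

**Direction 2: tight partial colliders are cascades.** We keep the notation of B.1. A *splitting* is an orthogonal decomposition of the mean-zero functions into non-zero summands $V_j$ such that $\mathbb E[uvw]=0$ whenever $u,v,w$ lie in three different summands.

Tightness gives $R=\mathbb R1\oplus V_1\oplus\dots\oplus V_k$. Put $V_0=R^\perp$. Products of functions from two different tails lie in $R$, so they are orthogonal to $V_0$. Together with (5), this shows that the non-zero spaces among $V_0,\dots,V_k$ form a splitting. We include $V_0$ in (4) through the constant choice $v_0=0$.

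Given a splitting and a function $u$, define a symmetric operator $A^j_u$ on $V_j$ by $\langle A_u^jv,v'\rangle=\mathbb E[uvv']$. If $u\in V_i$ and $v\in V_j$ with $i\ne j$, then $uv$ is orthogonal to $1$ and to all other summands. Hence

$$uv=A^j_uv+A^i_vu\ \in\ V_j\oplus V_i. \tag{6}$$

Call $V_j$ *irreducible* if it has no proper non-zero subspace invariant under all $A_u^j$ with $u$ in another summand.

**Step 1: we may assume that all summands are irreducible.**

Suppose $V'\subset V_j$ is such an invariant subspace, and let $V''$ be its orthogonal complement in $V_j$. For $u$ in another summand, $\mathbb E[uv'v'']=\langle A_u^jv',v''\rangle=0$ for all $v'\in V'$ and $v''\in V''$. So replacing $V_j$ by $V'$ and $V''$ gives a splitting.

To preserve (4), we show that each non-negative $f\in1+V_j$ factors as $(1+v')(1+v'')$, with $v'\in V'$, $v''\in V''$ and both factors non-negative.

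First let $f>0$. The set $\{v'\in V':1+v'>0\}$ is bounded, and $\mathbb E[f\log(1+v')]$ tends to $-\infty$ at its boundary. Let $v'$ be a maximizer and put $h=1+v'$. The first-order condition says that $f$ belongs to

$$N=\{g\in\mathbb R1\oplus V_j:\ \mathbb E[gw/h]=0\text{ for all }w\in V'\}.$$

Since $\mathbb E[w^2/h]>0$ for $w\neq0$, we have $\dim N=1+\dim V''$. By (6) for the new splitting and by orthogonality, $N$ contains $h\cdot(\mathbb R1\oplus V'')$. The dimensions agree, so the two spaces are equal. Thus $f=h(t+v'')$ for some $t\in\mathbb R$ and $v''\in V''$. Taking means gives $t=1$, and $1+v''=f/h>0$.

For $f\ge0$, apply this to $1+s(f-1)$ and let $s\uparrow1$. Non-negative functions of mean one form a compact set, so the factors converge along a subsequence.

After finitely many refinements, all summands are irreducible and $P(\cdot\mid x)=p\prod_j(1+v_j)$. Each $v_j\in V_j$ is at least $-1$ and depends on a single tail.

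**Step 2: summands of dimension at least two come in pairs.**

For $i\ne j$, say that $V_i$ *moves* $V_j$ if $A^j_u$ is non-scalar for some $u\in V_i$. Fix $j$ and drop the superscript. Let $u\in V_i$ and $w\in V_l$, with $i,j,l$ distinct. For $v,v'\in V_j$, equation (6) gives

$$\langle A_{uw}v,v'\rangle=\langle uv,wv'\rangle=\langle A_uv,A_wv'\rangle .$$

Write $uw=u'+w'$ with $u'\in V_i$ and $w'\in V_l$. Then

$$A_wA_u=A_uA_w=A_{u'}+A_{w'}. \tag{7}$$

In particular, operators coming from different summands commute.

Suppose $A_w$ is non-scalar. For $z\in V_i$, put $K=[A_z,A_u]$ and $K'=[A_z,A_{u'}]$. Taking the commutator of $A_z$ with (7) gives $KA_w=K'$.

Let $L$ be an eigenspace of $A_w$, with eigenvalue $t$. It is preserved by the operators from all summands other than $V_j$ and $V_l$. The smallest subspace containing $L$ and invariant under the operators from $V_l$ is therefore invariant under those operators too. By irreducibility it equals $V_j$. Now $K'-tK$ vanishes on $L$ and commutes with the operators from $V_l$, so $K'=tK$.

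Since $A_w$ has two distinct eigenvalues, $K=0$. This holds for every $z\in V_i$, so $A_u$ commutes with the operators from every summand other than $V_j$. Its eigenspaces are invariant, and hence $A_u$ is scalar.

We have shown that at most one summand moves $V_j$. If $\dim V_j\ge2$, irreducibility requires one. Call it the *partner* $V_i$ of $V_j$. The operators from $V_i$ do not all commute, since a common eigenvector would span an invariant line. In particular, $\dim V_i\ge2$.

Suppose that $V_j$ did not move $V_i$. Then (6) would give $A_uv=u\,(v-\alpha(v))$ for a linear functional $\alpha$ on $V_j$. For $u,z\in V_i$, the expression

$$\langle A_uv,A_zv'\rangle=\mathbb E\big[uz\,(v-\alpha(v))(v'-\alpha(v'))\big]$$

would be symmetric in $u$ and $z$. Then $A_u$ and $A_z$ would commute, a contradiction. So partnership is mutual.

**Step 3: supports of summands that are not partners.**

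Let $S_j$ be the set of states at which some function in $V_j$ is non-zero. Say that a space is *constant on* a set if each of its functions is. No $V_j$ is constant on $S_j$, because its functions have mean zero.

Let $V_j$ and $V_l$ be distinct and not partners. Neither moves the other, so (6) becomes

$$vw=\beta(w)\,v+\alpha(v)\,w\qquad(v\in V_j,\ w\in V_l) \tag{8}$$

for linear functionals $\alpha$ and $\beta$. If $\alpha=0$, then $v\,(w-\beta(w))=0$, so $V_l$ is constant on $S_j$.

*Case 1: $S_j\ne S_l$.* By symmetry, assume there is a state in $S_l\setminus S_j$. Evaluating (8) there gives $\alpha=0$. So $V_l$ is constant on $S_j$, and either the supports are disjoint or $S_j\subsetneq S_l$. In the latter case we write $j\prec l$.

*Case 2: $S_j=S_l$.* Then $\alpha\neq0$ and $\beta\ne0$. Choose $v,w$ with $\alpha(v)\beta(w)\ne0$. By (8),

$$(v-\alpha(v))(w-\beta(w))=\alpha(v)\beta(w),$$

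so $w-\beta(w)$ vanishes nowhere. Any $v'\in\ker\alpha$ satisfies $v'(w-\beta(w))=0$, and is therefore zero. Thus $\dim V_j=1$, and likewise $\dim V_l=1$.

**Step 4: the supports of blocks are nested or disjoint.**

A *block* is either a pair of partners or a maximal family of one-dimensional summands with the same support. Let $S_b$ be the union of the supports in block $b$. We claim:

(∗) If $j\in b$, $l\notin b$ and $j\prec l$, then $V_l$ is constant on $S_b$ and $S_b\subsetneq S_l$.

Only a pair $b=\{i,j\}$ needs an argument. Since $V_i$ moves $V_j$, it is not constant on $S_j$. Hence $S_i$ meets $S_j$, and so it meets $S_l$. Case 2 excludes $S_i=S_l$. The relation $l\prec i$ would make $V_i$ constant on $S_l\supset S_j$. Therefore $i\prec l$. Now $V_l$ is constant on two intersecting sets $S_i$ and $S_j$, and thus on their union. That union cannot be all of $S_l$, which proves (∗).

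Suppose two blocks have intersecting supports. By Step 3, we can name them $b$ and $b'$ so that $j\prec l$ for some $j\in b$ and $l\in b'$. By (∗), $S_b\subsetneq S_{b'}$, and no relation $l'\prec j'$ with $l'\in b'$ and $j'\in b$ is possible. So each summand of $b'$ either vanishes on $S_b$ or satisfies the hypothesis of (∗). In both cases it is constant on $S_b$.

**Step 5: the tree.**

The sets $S_b$ and the $m$ singletons form a forest under inclusion. Let $c_b$ be the number of branches at $S_b$. The functions in block $b$ vanish outside $S_b$, are constant on its branches, and have mean zero. So the block has total dimension at most $c_b-1$. Summing gives

$$m-1\le\sum_b(c_b-1)=m-\#\{\text{roots}\}.$$

There is therefore one root, and each block has dimension exactly $c_b-1$.

For a branch $C$ of $S_b$, put $\pi_b(C)=p(C)/p(S_b)$. Let $C_b(y)$ be the branch containing $y$. Telescoping gives

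$$P(y\mid x)=\prod_{b:\,y\in S_b}\Big[\pi_b\prod_{j\in b}(1+v_j)\Big]\big(C_b(y)\big).$$

The summands of $b$ decompose the mean-zero functions in $L^2(\pi_b)$ orthogonally. If $b$ is a pair of partners, the bracket is a bilinear gate.

**Step 6: the remaining blocks are interlacing gates.**

Let $b$ consist of $c-1$ lines, spanned by $w_1,\dots,w_{c-1}$. Regard these as nowhere vanishing functions on the $c$ branches. For $j\ge2$, Case 2 gives $1=\beta/w_j+\alpha/w_1$ with non-zero constants $\alpha,\beta$. Put $e=1/w_1$. After rescaling, $w_j=1/(e-\mu_j)$ for real numbers $\mu_j$, with $\mu_1=0$.

The $\mu_j$ are distinct because the $w_j$ are independent. The values of $e$ are distinct because $1,w_1,\dots,w_{c-1}$ span all functions on the branches. Order them as $e_1<\dots<e_c$, and consider

$$F(z)=\sum_a\frac{\pi_b(a)}{z-e_a}.$$

Each $w_j$ has mean zero, so $F(\mu_j)=0$. The numerator of $F$ is monic of degree $c-1$. Hence

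$$F(z)=\frac{\prod_j(z-\mu_j)}{\prod_a(z-e_a)}.$$

The function $F$ changes sign between consecutive poles, so after relabelling $\mu_j\in(e_j,e_{j+1})$. Taking residues gives $\pi_b(a)=g(a\mid\mu)$, with $g$ as in (2).

Finally, write $v_j=t_jw_j$ and $\lambda_j=\mu_j-t_j$. Then $1+v_j=(e-\lambda_j)/(e-\mu_j)$. Non-negativity at $e_j$ and $e_{j+1}$ gives $\lambda_j\in[e_j,e_{j+1}]$. The bracket in Step 5 equals $g(\cdot\mid\lambda)$, and each $\lambda_j$ depends on a single tail. ∎

### B.3 Proof of Theorem 3

**Part (i), Direction 1.** Suppose $m-1$ tails are relevant. By Theorem 1, each has $r_i=1$ and the mechanism is tight with $\operatorname{rk}P=m$. In B.2 we then have $V_0=0$, no refinement takes place, and there are no partners. Each relevant tail therefore supplies exactly one dial of an interlacing gate. This dial is non-constant because the tail is relevant.

**Part (i), Direction 2.** Each dial takes at least two values, so it can avoid any prescribed $e_a$. Every leaf probability is thus a non-zero product over the tails. For a leaf below a given gate, the factor $e_a-\lambda_j$ is non-constant. So the tail controlling $\lambda_j$ is relevant.

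**Part (ii).** By (4), all the distributions $P(\cdot\mid x)$ lie in the image of a polynomial map on a space of dimension $\sum_ir_i$. If this dimension were less than $m-1$, the image would have measure zero in the simplex. Hence $\sum_ir_i\ge m-1$. The mechanism is tight by Theorem 1, and Theorem 2 applies. ∎

### B.4 Proof of Theorem 4

**Part (i).** With at most two relevant tails, (4) is a single bilinear gate: take $U$ to be the space of one tail and $W$ its orthogonal complement among the mean-zero functions. With three or more relevant tails and $m\le4$, Theorem 1 forces tightness.

For the counterexample, partition $\{0,1\}^3$ into the five subcubes

$$000,\qquad111,\qquad01{*},\qquad{*}01,\qquad1{*}0,$$

a standard partition that no decision tree produces. Let $Y$ be the part containing $x$. Indicators of subcubes are products, so this is a partial collider. It has $r_1=r_2=r_3=1$ and rank $5$.

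Suppose it were a cascade. The probability of each output of the root would be a product function of $x$, and also the indicator of a union of parts. That union would be a proper subcube. It cannot be a half-cube, because every coordinate is free in one part. It cannot be $\{000,111\}$ either. So it is a single part, and the root has five outputs.

The root depends on all three causes, so it is not bilinear. In an interlacing gate, the first output has probability zero exactly when $\lambda_1=e_1$. Membership in the corresponding part would then be decided by one cause. This holds for none of the five parts.

**Part (ii).** Let $S$ be a non-empty proper set of outputs. Its probability is affine in $\lambda_j$. If it does not depend on the tail controlling $\lambda_j$, then

$$\sum_{a\in S}\frac{q(e_a)}{\prod_{b\ne a}(e_a-e_b)}=0$$

for every attainable polynomial $q(z)=\prod_{l\ne j}(z-\lambda_l)$. Each dial independently takes at least two values, so these polynomials span all polynomials of degree at most $c-2$. As $|S|\le c-1$, one such polynomial is non-zero at exactly one of the points $e_a$ with $a\in S$. This is a contradiction.

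The outputs of a bilinear root depend on at most two tails. Such a root is therefore impossible when $c-1\ge3$.

**Part (iii).** Let $\pi$ be uniform on $\mathbb Z_5$ and put $\theta=2\pi y/5$, where this last $\pi$ is the usual constant. Take the bilinear gate with

$$U=\operatorname{span}(\cos\theta,\sin\theta),\qquad W=\operatorname{span}(\cos2\theta,\sin2\theta).$$

Two ternary causes select $u\in\{0,\cos\theta,\sin\theta\}$ and $w\in\{0,\cos2\theta,\sin2\theta\}$. Then $r_1=r_2=2$, so the mechanism is tight. Multiplication by $\cos\theta$ and by $\sin\theta$, followed by projection onto $W$, has the matrices

$$\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad-\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

These do not commute.

Suppose the mechanism were a cascade of interlacing gates. Regard its four dials as four separate tails, each ranging over its whole interval. Apply B.1 with point masses at the dial values for $u=w=0$. By Theorem 3(i), this gives a splitting into four lines, with $p$ uniform.

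Each $1+u$ is a product of factors from the dials of the first cause. By (6), $U$ lies in the sum of their lines. Similarly $W$ lies in the sum of the remaining lines, and counting dimensions gives equality in both cases. By (5), the two operators above are then diagonal in a common basis of $W$. This is a contradiction. ∎

### B.5 Proof of Theorem 5

**Lower bound.** Call cause $i$ *sensitive* at $x$ if changing $x_i$ alone can change $P(\cdot\mid x)$. Choose such a change, call the new configuration $x^{(i)}$, and put

$$p=P(\cdot\mid x),\qquad v_i=P(\cdot\mid x^{(i)})/p-1 .$$

Then $v_i$ is non-zero and has mean zero under $p$. If $i$ and $j$ are not adjacent, no potential involves both. Making both changes then gives the distribution $p(1+v_i)(1+v_j)$, so

$$\langle v_i,v_j\rangle=0\qquad\text{for distinct non-adjacent }i,j. \tag{9}$$

Potentials not involving $i$ cancel from the ratio defining $v_i$. Sensitivity of $i$ therefore depends only on the values of $i$ and its neighbours. Vertices at pairwise distance at least three have disjoint closed neighbourhoods, so they can all be made sensitive at one $x$. By (9), there are at most $m-1$ of them.

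**Upper bound.** Call a function $h(x)$ a *switch* if it takes values in $\{0,1\}$ and is a sum of functions of single tails. Both $q=2^h/3$ and $1-q=2^{1-h}/3$ then factorize over the tails. Given switches $h_1,\dots,h_s$, with corresponding $q_1,\dots,q_s$, define

$$P(t\mid x)=q_t\prod_{t'<t}(1-q_{t'})\quad(t\le s),\qquad P(s+1\mid x)=\prod_{t\le s}(1-q_t). \tag{10}$$

This is a positive partial collider with $s+1$ states. The $q_t$ can be recovered from $P$, so every cause on which some switch depends is relevant.

Take the edges and isolated vertices of $G$ as tails. Choose a minimum dominating set, and assign each other vertex to an adjacent member of it. Let $L_v$ be the set assigned to $v$.

If $L_v\neq\emptyset$, let $x_v$ range over $L_v$ and one extra value, let the causes in $L_v$ be binary, and put $h_v=\sum_{l\in L_v}\mathbf 1[x_v=l]\,x_l$. Otherwise let $x_v$ be binary and put $h_v=x_v$. These are $\gamma(G)$ switches, and every cause affects one of them. Now apply (10).

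**Forests.** Meir and Moon (1975) proved that $\rho(G)=\gamma(G)$ for every tree. Both quantities add over components, so the two bounds agree for forests. ∎

### B.6 Proof of Theorem 6

**Part (i).** A ball of radius two has at most $\Delta^2+1$ vertices. Greedy selection gives $\rho(G)\ge n/(\Delta^2+1)$, and Theorem 5 gives the upper bound.

For the example, let $s=\lfloor\Delta/2\rfloor+2\ge3$. Take one binary cause for the orientation of each edge of the complete graph $K_s$. Take one tail for each vertex, consisting of the edges at that vertex. Each cause then has $2(s-2)\le\Delta$ co-tails.

An orientation has at most one sink, so $h=\sum_a\mathbf 1[a\text{ is a sink}]$ is a switch. It is non-constant, and by symmetry it depends on every cause. Applying (10) to $m-1$ disjoint copies gives $n=(m-1)\binom s2\ge(m-1)\Delta^2/8$.

**Part (ii).** Every tail has at most two elements, so each $\log P(y\mid x)$ is a polynomial of degree at most two on $\{0,1\}^n$. For each $i$, its difference in direction $i$ is a non-zero affine function for some $y$. Such a function is non-zero on at least half of the cube. By averaging, some $x$ has $s\ge n/2$ sensitive causes.

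Put $r=m-1$. It remains to prove $s\le2r$, and we may assume $s>r$. This is Rosenfeld's bound, whose standard trace proof we include.

Normalize the $s$ vectors $v_i$, and write their Gram matrix as $I+B$. By (9) and the absence of triangles, $\operatorname{tr}B=\operatorname{tr}B^3=0$. The Gram matrix has rank at most $r$, so at least $s-r$ eigenvalues of $B$ equal $-1$. Remove $s-r$ of these. The remaining eigenvalues $t_1,\dots,t_r$ are at least $-1$ and satisfy $\sum_at_a=\sum_at_a^3=s-r$. Therefore

$$0\le\sum_a(t_a-1)^2(t_a+2)=\sum_a(t_a^3-3t_a+2)=4r-2s .$$

Hence $n\le2s\le4(m-1)$.

For equality, place causes $z_1,\dots,z_4\in\{\pm1\}$ on a four-cycle. The function

$$h=\tfrac14\,(2+z_1z_2+z_2z_3+z_3z_4-z_4z_1)$$

is a switch, because $z_2(z_1+z_3)+z_4(z_3-z_1)=\pm2$. It depends on all four causes. Applying (10) to $m-1$ disjoint copies gives $n=4(m-1)$. ∎
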